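# Learning from Past Negotiations: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of the main learning result of Ambrus, de Groot, Lu, Mueller, Rablen and Shortland (2025). In their model, successive sellers bargain with buyers whose valuations come from an unknown distribution, and each seller sees all earlier negotiations. There are finitely many candidate distributions, with bounded densities on a common interval, strictly ordered by first-order stochastic dominance. The result is that sellers learn the truth if, under the lowest candidate, a two-offer screening strategy beats selling at the lowest valuation. Our proof observes that a seller who charges nearly all buyers the same price earns almost nothing above that valuation. Every negotiation must therefore separate buyers at some point of a fixed interior interval, and the Cauchy–Schwarz inequality completes the argument. Under the same assumptions, we also obtain almost sure convergence and a geometric rate, in every equilibrium.

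## 1 Introduction

Ransoms paid to Somali pirates rose about twentyfold within a few years, and the negotiations over them grew much longer. Ambrus *et al.* (2025) document this pattern and attribute it to learning: earlier settlements taught the pirates how much ship owners were willing to pay. They support this reading with a model in which each seller studies the record of past negotiations before screening a new buyer.

Learning is not automatic in such a model. A seller bargains only once and has no reason to produce information for her successors. If she asks a price that every buyer accepts, the record gains nothing. The main theoretical result of Ambrus *et al.* (2025), their Proposition 1, concerns finitely many candidate distributions that are strictly ordered by first-order stochastic dominance. It states that beliefs converge in probability to the truth, provided a simple screening strategy is profitable even under the lowest candidate.

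In this paper, we prove that result in three short steps. First, as in the original proof, every seller can secure a fixed margin over the lowest valuation. Second, she cannot earn this margin if all buyers but the very lowest and the very highest settle together, since their common price would have to suit a very low type. Hence the outcome reveals on which side of some interior threshold the valuation lies. Third, one such comparison shrinks the expected square root of the odds on a false distribution by a fixed factor.

The argument uses no characterization of equilibrium price paths, no law of large numbers and no martingale convergence theorem. It allows sellers to randomize, and it strengthens convergence in probability to almost sure convergence. We do not revisit the other propositions of Ambrus *et al.* (2025), which concern the convergence of offers and infinite or unordered families.

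## 2 Related Literature

The closest work is Ambrus *et al.* (2025), which contains the only earlier proof that we know. We take from it the model, the description of a negotiation as a partition of buyer types, the two-offer bound on profit, and the derivative test for the sufficient condition. Our contribution is the second step above, which turns the profit bound directly into a uniformly informative threshold. Section 4 compares the two proofs.

In the bargaining literature, the game played within one negotiation is that of Fudenberg *et al.* (1985) and Gul *et al.* (1986). We need only two preliminary observations from this work: higher types accept sooner, and prices never fall below the lowest valuation. Lemma 1 reproduces the standard arguments for both.

In statistics, the use of square roots of likelihood ratios goes back at least to Kakutani (1948). The recursion in our third step appears, for independent observations, in the proof of Theorem 4 of Walker (2004). Frick *et al.* (2023) use powers of posterior odds in economic models with endogenous signals. We claim no novelty for this device.

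There is also a literature on learning demand from posted prices. Harrison *et al.* (2012) show that a myopic seller facing two candidate demand curves may fail to learn, and they restore learning by keeping prices away from the point at which the curves agree. In the present model, the seller's own incentives keep a threshold away from such points.

## 3 Theoretical Investigation

### 3.1 A Model of Sequential Negotiations

We recall the model of Ambrus *et al.* (2025). Let $\mathcal F$ be a finite set of distributions with common support $[\underline v,\overline v]$, where $0<\underline v<\overline v$. Each has a continuous density with values in $[\underline d,\overline d]$, where $\underline d>0$. We write $F(v)$ for the c.d.f. and $F(C)$ for the probability of a set $C$. Nature selects $F_0\in\mathcal F$ according to a common prior $p_0$, so we may take $p_0(F_0)>0$. Sellers do not see this draw.

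Negotiations $n=0,1,\dots$ take place one after another, each ending before the next begins. Negotiation $n$ matches a new seller, whose good is worth nothing to her, with a new buyer, who privately knows his valuation, or *type*, $X_n$. Given $F_0$, the types are independent with distribution $F_0$. In each round the seller names a nonnegative price, and the buyer accepts or rejects it. Agreement on price $x$ after $t$ rejections gives the seller $\delta^t x$ and the buyer $\delta^t(X_n-x)$, where $\delta\in(0,1)$. Perpetual disagreement gives both zero. All offers and responses are public.

We fix any perfect Bayesian equilibrium, possibly in mixed strategies, and write $p_n$ for the sellers' posterior on $\mathcal F$ when negotiation $n$ opens.

### 3.2 Learning the True Distribution

Call $\mathcal F$ *strictly ordered* if, of any two distinct members, one has a strictly larger c.d.f. than the other throughout $(\underline v,\overline v)$. Let $F_d$ be the member with the largest c.d.f., that is, with the lowest valuations, and let $f_d$ be its density. Define

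$$
\pi=\max_{x\in[\underline v,\overline v]}\left\{\left[1-F_d\Big(\frac{x-\delta\underline v}{1-\delta}\Big)\right]x+\delta F_d\Big(\frac{x-\delta\underline v}{1-\delta}\Big)\underline v\right\}.
$$

This is the best profit under $F_d$ from asking $x$ and then $\underline v$, when the buyer foresees the second offer. The next statement contains Proposition 1 of Ambrus *et al.* (2025).

**Proposition 1.** *Let $\mathcal F$ be strictly ordered, and assume $\pi>\underline v$, which holds whenever $\underline v f_d(\underline v)<1$. For every $F_k\in\mathcal F\setminus\{F_0\}$ there is $\rho<1$, depending on neither the prior nor the equilibrium, such that*

$$
E_{F_0}\sqrt{\frac{p_n(F_k)}{p_n(F_0)}}\;\le\;\rho^{\,n}\sqrt{\frac{p_0(F_k)}{p_0(F_0)}}\qquad\text{for all }n. \tag{1}
$$

*In particular, under $F_0$, the ratio $p_n(F_k)/p_n(F_0)$ tends to zero almost surely, and hence in probability.*

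The proof is in the Appendix. Its central observation is that if all types in $[\underline v+\varepsilon,\overline v-\varepsilon]$ settled in the same round, the seller would earn at most $\underline v+\varepsilon+\overline v\,\overline d\,\varepsilon$. For small $\varepsilon$ this is less than $\pi$, which she can always secure. So each negotiation divides buyers at a point of this interval, on which $F_k$ and $F_0$ stay apart.

## 4 Alternative Arguments

The original proof has a statistical part and an equilibrium part. The statistical part works with log likelihood ratios. It recenters them to a common conditional mean, bounds their variances, shows by induction that the variances add, and applies Chebyshev's inequality. A separate constrained maximization gives the sign of the drift. Here the single display (3) below takes the place of these steps.

One might instead keep the original equilibrium part and attach a standard consistency argument to it. That leaves the main difficulty, which is to show that negotiations are *uniformly* informative. Ambrus *et al.* (2025) use two cutoffs for this purpose. They bound the first cutoff away from $\underline v$ and the last interior cutoff away from $\overline v$. These two bounds alone still allow the cutoffs $\overline v-1/n$ and $\underline v+1/n$, which reveal nothing in the limit. Such sequences can be excluded with Claim 2 in their proof of Proposition 2, which bounds the probability of trade in each round from below. That claim, however, relies on the uniqueness of continuation price paths established by Gul *et al.* (1986).

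Inequality (2) below replaces both cutoff bounds and this further argument. It excludes pooling of the middle types by revenue alone, without asking in which round they are separated.

## References

Ambrus, Attila, de Groot, Olaf, Lu, Shih En, Mueller, Hannes, Rablen, Matthew D., & Shortland, Anja. 2025. Learning from past negotiations: Theory and evidence from Somalian piracy. *Working paper*, March.

Frick, Mira, Iijima, Ryota, & Ishii, Yuhta. 2023. Belief convergence under misspecified learning: A martingale approach. *The Review of Economic Studies*, **90**(2), 781–814.

Fudenberg, Drew, Levine, David, & Tirole, Jean. 1985. Infinite-horizon models of bargaining with one-sided incomplete information. In Roth, Alvin E. (ed.), *Game-Theoretic Models of Bargaining*, 73–98. Cambridge University Press.

Gul, Faruk, Sonnenschein, Hugo, & Wilson, Robert. 1986. Foundations of dynamic monopoly and the Coase conjecture. *Journal of Economic Theory*, **39**(1), 155–190.

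Harrison, J. Michael, Keskin, N. Bora, & Zeevi, Assaf. 2012. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, **58**(3), 570–586.

Kakutani, Shizuo. 1948. On equivalence of infinite product measures. *Annals of Mathematics*, **49**(1), 214–224.

Walker, Stephen. 2004. New approaches to Bayesian consistency. *The Annals of Statistics*, **32**(5), 2028–2043.

## A Appendix

### A.1 Standard Facts About a Single Negotiation

The original proof also uses the following facts. We prove them to keep the paper self-contained.

**Lemma 1:** After any history of a negotiation:

(a) The buyer answers each price according to a cutoff that depends only on the public history. Types above it accept and types below it reject. No type accepts a price above his valuation.

(b) Type $v$ accepts every price below $(1-\delta)v+\delta\underline v$.

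**Proof:** (a) Let $W(v)\ge0$ be the most that type $v$ can get against the seller's strategy by rejecting the current price $x$. Each way of playing on yields a payoff that is affine in $v$ with slope at most $\delta$, so $W(v')-W(v)\le\delta(v'-v)$ for $v'>v$. The gain from accepting, $v-x-W(v)$, is therefore strictly increasing in $v$. It is negative when $x>v$.

(b) Let $m$ be the largest number in $[0,\underline v]$ such that, after every history, the seller asks at least $m$ with probability one. Then $W(v)\le\delta(v-m)$, so type $v$ accepts every price below $(1-\delta)v+\delta m$. In particular, all types accept any price below $m'=(1-\delta)\underline v+\delta m\le\underline v$. The seller never asks such a price, since she could raise it slightly and still sell at once. Hence $m\ge m'$, which forces $m=\underline v$. □

A *plan* is the list of prices that a seller would ask if she met only rejections. If she randomizes, we may regard her plan as drawn at the outset, independently of $F_0$ and $X_n$ given the public history. Every plan is available to her, and her equilibrium profit is an average over plans, so the plan drawn is almost surely optimal.

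Given the plan, Lemma 1(a) divides $[\underline v,\overline v]$ into intervals, which we call *cells*, according to the round of acceptance. Indifferent types have probability zero, and we treat them as accepting.

### A.2 Proof of the Learning Result

**Proof of Proposition 1:** With $w=(x-\delta\underline v)/(1-\delta)$, the maximand defining $\pi$ equals $(1-\delta)w[1-F_d(w)]+\delta\underline v$. At $w=\underline v$ it has value $\underline v$ and right derivative $(1-\delta)[1-\underline vf_d(\underline v)]$. Thus $\underline vf_d(\underline v)<1$ implies $\pi>\underline v$.

Now assume $\pi>\underline v$. Choose $\varepsilon\in(0,(\overline v-\underline v)/2)$ so small that

$$
\underline v+\varepsilon+\overline v\,\overline d\,\varepsilon<\pi, \tag{2}
$$

and let $I=[\underline v+\varepsilon,\overline v-\varepsilon]$. Consider negotiation $n$ after any history. The seller evaluates profit under $G=\sum_{F\in\mathcal F}p_n(F)F$, which satisfies $G\le F_d$ and has density at most $\overline d$.

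*Step 1: An optimal plan earns at least $\pi$.* Let $x$ attain the maximum defining $\pi$, with $w$ as above. Suppose the seller asks $x-\eta$ and then $\underline v-\eta$, for a small $\eta>0$. By Lemma 1(b), all types $v\ge w$ accept the first price, and every other type accepts one of the two. Since $x\ge\underline v$ and $G\le F_d$, she earns at least

$$
[1-G(w)]x+\delta G(w)\underline v-\eta\;\ge\;\pi-\eta.
$$

Let $\eta\to0$.

*Step 2: An optimal plan has a cell boundary $\theta\in I$.* Otherwise $I$ lies in a single cell, so every type in $I$ pays what type $\underline v+\varepsilon$ pays. Nobody pays more than his valuation, so all types up to $\overline v-\varepsilon$ pay at most $\underline v+\varepsilon$. The remaining types have $G$-probability at most $\overline d\,\varepsilon$ and pay at most $\overline v$. By (2), profit is below $\pi$, contradicting Step 1.

*Step 3: The odds contract.* Let $L_n=p_n(F_k)/p_n(F_0)$. The seller's strategy is the same under $F_k$ and $F_0$, so Bayes' rule gives $L_{n+1}=L_nF_k(C)/F_0(C)$, where $C$ is the cell containing $X_n$. Apply the Cauchy–Schwarz inequality separately to the cells below $\theta$ and to those above it:

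$$
\begin{aligned}
E_{F_0}\Big[\sqrt{L_{n+1}/L_n}\;\Big|\;\text{history, plan}\Big]
&=\sum_C\sqrt{F_k(C)F_0(C)}\\
&\le\sqrt{F_k(\theta)F_0(\theta)}+\sqrt{[1-F_k(\theta)][1-F_0(\theta)]}.
\end{aligned}\tag{3}
$$

The last expression is below $1$ for every $\theta\in I$, because $F_k(\theta)\ne F_0(\theta)$ and $\sqrt{ab}<(a+b)/2$ for $a\ne b$. It is continuous in $\theta$, so its maximum $\rho$ over $I$ is also below $1$. This maximum depends only on $F_k$, $F_0$ and $I$. Therefore $E_{F_0}\sqrt{L_{n+1}}\le\rho\,E_{F_0}\sqrt{L_n}$ for every $n$, which gives (1).

By (1), the sum $\sum_n\sqrt{L_n}$ has finite expectation. It is thus almost surely finite, and $L_n\to0$ almost surely. ■
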